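# Asymptotically Tight Converse Bounds for Weak Private Information Retrieval under Mutual Information Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Seshadri, Krishnan and Kurri recently proved that their rate-privacy trade-off for weak private information retrieval (WPIR) under mutual information leakage is optimal within the class of Sun-Jafar-type schemes, provided the storage rate $K/N$ is at most $0.79587$. We prove converse bounds for all schemes and all storage rates.

Consider $M$ files stored with an $[N,K]$ MDS code on non-colluding servers, and put $r=K/N$ and $c=(N-K)/K$. Fix $N$, $K$ and a retrieval rate $1-r<R<\min\{1,c\}$. As $M\to\infty$, we determine the minimum leakage up to an error smaller than any prescribed power of $1/M$. Its leading terms, in nats, are
$$\Big(1-\frac{1-r}{R}\Big)\Big(\ln M-\big(2^{\min\{1,c\}}+o(1)\big)M^{-c}\Big).$$
For $K/N\le 1/2$, and in particular for replicated storage, this covers every fixed rate in $(1-r,1)$. For every $K<N$ and every such rate, the Sun-Jafar-type leakage exceeds the minimum by $\Theta(M^{-c})$. For $T$-colluding replicated servers, the excess lies between the orders $M^{-(N-1)/T}$ and $M^{-(N-T)/T}$.

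## I. Introduction

A *private information retrieval* (PIR) scheme lets a client download one of $M$ files from $N$ servers without disclosing which one it wants. Its rate is the file size divided by the expected download. Sun and Jafar found the largest possible rate for replicated servers, without collusion [3] and with it [4]. Banawan and Ulukus [5] did so for MDS-coded servers.

*Weak* PIR allows some leakage in return for a higher rate. We measure this by the mutual information leakage ($\mathsf{MIL}$) of Lin et al. [7]. For replicated storage, the best known trade-off is that of the W-PIR$^{\#}$ code of Qian et al. [8] and Zhao et al. [9]. It mixes direct downloads with a reweighted form of the Tian-Sun-Chen code [6]. Schemes for MDS-coded storage appear in [2], [10], and schemes for colluding servers in [2].

Much less is known about converses under $\mathsf{MIL}$. The single-server problem is solved in [11]. The multi-server bounds of [7] restrict the query and answer alphabets, and are shown to be tight for two files and two servers of which only one leaks. The optimality results of [8], [9] concern one family of codes. The closest work, by Anand et al. [1], optimizes over the Sun-Jafar-type schemes of [2] when $K/N$ or $T/N$ is at most $0.79587$. It leaves tight converses for general schemes as an open problem.

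We give such converses when the number of files is large. They allow nonlinear answers, any file length and any query alphabet. The contributions and organization are as follows.

- Section II gives the model and recalls the result of [1]. Section III states our results.
- Theorem 2 treats MDS-coded storage. For fixed rates below $\min\{1,(N-K)/K\}$, it determines the minimum leakage to every polynomial order in $1/M$. Corollary 1 gives the exact order of the loss of the Sun-Jafar-type trade-off, with no threshold on $K/N$.
- Theorem 3 shows that this loss also vanishes polynomially under $T$-collusion. Theorem 4 bounds it by an explicit constant for every $M$.
- Proposition 1 shows that W-PIR$^{\#}$ is not optimal when $N\ge3$ and $M$ is large.
- Section IV gives the schemes and Section V proves the converses.

*Notations:* We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $W_B=(W_j)_{j\in B}$. We shorten $B\cup\{k\}$ and $B\setminus\{k\}$ to $B\cup k$ and $B\setminus k$. Information is measured in nats, and $\lambda=\ln M$. Asymptotic notation refers to $M\to\infty$ with $N$ and $K$ (or $T$) fixed.

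## II. System Model and Review of Sun-Jafar-type Trade-offs

The files $W_1,\dots,W_M$, where $M\ge2$, are independent uniform arrays over a finite field, each of entropy $L$. We consider the two settings of [1].

- **MDS setting** ($1\le K<N$). Each row of each file has $K$ symbols and is encoded with a fixed linear $[N,K]$ MDS code. Server $n$ stores column $n$ of every encoded file. An *observer* is a single server, and $r=K/N$. The case $K=1$ is replication.
- **Collusion setting** ($2\le T<N$). Every server stores all files. An *observer* is a set of $T$ servers, and $r=T/N$.

In both settings let $c=(1-r)/r$.

The desired index $\theta$ is uniform on $[M]$. The client sends discrete queries $Q_1,\dots,Q_N$, and $(\theta,Q_{[N]})$ is independent of the files. The answer $A_n$ is a function of $Q_n$ and the content of server $n$, and its length is determined by $Q_n$. Correctness means $H(W_\theta\mid A_{[N]},Q_{[N]},\theta)=0$.

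The rate $R$ is $L$ divided by the expected total answer length. The leakage $\rho^{\mathsf{MIL}}$ is the mutual information between $\theta$ and an observer's queries, averaged over all observers.

We parametrize rates by
$$\delta=1-\frac{1-r}{R},$$
so that $R\in[1-r,1]$ corresponds to $\delta\in[0,r]$. Smaller rates need no leakage, since the rate $(1-r)/(1-r^M)$ is achievable with perfect privacy [3]–[5].

### A. Review of the class-wise result of [1]

A Sun-Jafar-type scheme draws a random number of undesired files and runs the appropriate scheme from [3]–[5] on these files and $W_\theta$. If the number is zero, it downloads $W_\theta$ directly.

**Theorem 1** ([2]; [1, Theorem 3]). *For $0\le\rho\le r\ln M$, a Sun-Jafar-type scheme with leakage $\rho$ attains the rate*
$$\Big(1+\Big(1-\frac{\rho}{r\ln M}\Big)(r+\dots+r^{M-1})\Big)^{-1}.$$
*If $r\le0.79587$, no Sun-Jafar-type scheme does better.*

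Solving for $\rho$ gives the leakage $\rho_{\mathsf{SJ}}(\delta)=(\delta-r^M)_+\ln M/(1-r^{M-1})$. It satisfies
$$\delta\ln M-r^M\ln M\le\rho_{\mathsf{SJ}}(\delta)\le\delta\ln M .\tag{1}$$

## III. Problem Formulation and Main Results

For $\delta\in[0,r]$, let $\rho^*(\delta)$ be the infimum of $\rho^{\mathsf{MIL}}$ over **all** correct schemes, with any file length, whose rate is at least $(1-r)/(1-\delta)$.

Choosing between two schemes by an independent coin averages their downloads and at most averages their leakages. Hence $\rho^*$ is convex. Also $\rho^*(0)=0$.

### A. Main results: the minimum leakage over all schemes

Let $m=\min\{1,c\}$ in the MDS setting and $m=c$ in the collusion setting. For an integer $J\ge0$, consider the equations
$$w e^{\alpha_w}+(M-w)e^{\beta_w}=M,\qquad \beta_w=-(c-m)\alpha_1-m\alpha_{w+1},\qquad w\in[J],\tag{2}$$
with the boundary value $\alpha_{J+1}=\ln\frac{M}{J+1}$. For large $M$ they have exactly one solution in which every $t_w=\ln(M/w)-\alpha_w$ lies in $[0,1]$ (Lemma 4 in the Appendix). Define $\kappa_J=\alpha_1$. By the same lemma,
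$$\kappa_0=\ln M,\qquad \kappa_J=\ln M-(2^m+o(1))M^{-c}\quad(J\ge1).\tag{3}$$

**Theorem 2.** *In the MDS setting, fix $N>K\ge1$ and $J\ge0$. As $M\to\infty$, uniformly in $\delta\in[0,r]$,*
$$\rho^*(\delta)\ge\kappa_J\,\delta-O\big(M^{-(J+1)c}\big).$$
*Moreover, there is a number $\delta_J=\min\{r,1-r\}-O(M^{-c})$ such that*
$$\rho^*(\delta)\le\kappa_J\,\delta\qquad\text{for }0\le\delta\le\delta_J .$$

Consequently, for $0\le\rho\le\kappa_J\delta_J$, the capacity under the constraint $\rho^{\mathsf{MIL}}\le\rho$ is
$$\frac{1-K/N}{1-\rho/\kappa_J}+O\big(M^{-(J+1)c}\big).$$

**Corollary 1.** *In the MDS setting, the following hold as $M\to\infty$.*

*(a) For fixed $0<\delta<\min\{r,1-r\}$,*
$$\rho^*(\delta)=\delta\Big(\ln M-\big(2^{\min\{1,c\}}+o(1)\big)M^{-c}\Big).$$

*(b) For fixed $0<\delta<r$, we have $\rho_{\mathsf{SJ}}(\delta)-\rho^*(\delta)=\Theta(M^{-c})$.*

*Proof.* Part (a) is Theorem 2 with $J=1$. For (b), let $g(\delta)=\delta\ln M-\rho^*(\delta)$, which is concave and nonnegative on $[0,r]$. Taking $J=0$ gives $g=O(M^{-c})$, and taking $J=1$ gives $g(\delta_1)=\Omega(M^{-c})$. By concavity, $g(\delta)\ge g(\delta_1)\min\{\delta,r-\delta\}/r$. Now use (1). ∎

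**Theorem 3.** *In the collusion setting, fix $N$, $T$ and $0<\delta<r$. There are constants $C_1,C_2>0$ such that, for all large $M$,*
$$C_1M^{-(N-1)/T}\le\rho_{\mathsf{SJ}}(\delta)-\rho^*(\delta)\le C_2M^{-(N-T)/T}.$$

**Theorem 4.** *In both settings, for every $M\ge2$ and $\delta\in[0,r]$,*
$$\delta\ln M-\ln\frac1{1-r}\le\rho^*(\delta)\le\rho_{\mathsf{SJ}}(\delta)\le\delta\ln M .$$

The converse proofs run as follows. From its query, an observer computes a score for each file. Correctness forces the desired file to have a large expected score. This becomes a lower bound on leakage once the exponentials of the scores are shown to have average at most about $1$. We show that, apart from queries that are easily bounded, this average can approach $1$ only if the answer behaves like a plain sum of a few stored files. For such sums, the required condition is (2).

### B. Non-optimality of earlier trade-offs

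**Example 1.** Let $N=3$, $K=1$, $M=4$ and $J=1$. With $v=e^{\alpha_1}$, equation (2) reads $v+3/(2v)=4$, so $v=2+\sqrt{5/2}$.

With probability $v/4\approx0.8953$, the scheme of Section IV downloads $W_\theta$ from a random server. Otherwise it downloads $W_j$ and $W_j+W_\theta$ from two random servers, where $j\ne\theta$ is uniform. Its rate is about $0.9052$ and its leakage is about $0.3362$. The class-wise optimum of Theorem 1 at this rate is about $0.3616$.

**Proposition 1.** *Fix $K=1$, $N\ge3$ and $A>0$. Every W-PIR$^{\#}$ code [8], [9] of rate at least $(1-r)/(1-\delta)$, where $\delta\in[0,r]$, has leakage at least $\delta\ln M-O(M^{-A})$.*

By Corollary 1(a), for fixed $0<\delta<1/N$ these codes therefore exceed the minimum leakage by at least $(2\delta-o(1))M^{-(N-1)}$.

## IV. Proof of Theorems 2 and 3: Achievability

### A. MDS setting

The first phase below is the two-server scheme of Chor et al. [12], run on two groups of servers. As in [7]–[9], its probabilities depend on the query weight, and (2) is akin to the recursions in [8], [9]. For $N=2$ the scheme belongs to their family. The second phase uses the technique of Tajeddine et al. [13].

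Define a probability vector $(a_0,\dots,a_J)$ by $a_w=m(e^{t_w}-1)a_{w-1}$. Since $t_{J+1}=0$, this relation also holds for $w=J+1$ with $a_{J+1}=0$.

**Phase 1.** The client draws $w$ with probability $a_w$, and then a uniform $w$-subset $X$ of $[M]\setminus\theta$. It picks uniformly two disjoint sets of servers $\mathcal O$ and $\mathcal I$, of sizes $K$ and $mK=\min\{K,N-K\}$.

It sends $X$ to the servers in $\mathcal O$, sends $X\cup\theta$ to those in $\mathcal I$, and sends $\emptyset$ to the rest. Each server returns the sum of its columns over the received set, or nothing if the set is empty.

The answers from $\mathcal O$ determine $\sum_{j\in X}W_j$. The client therefore learns the columns of the encoded $W_\theta$ indexed by $\mathcal I$. If $2K\le N$, these determine $W_\theta$ and the scheme stops.

**Phase 2 (only if $2K>N$).** Let each file have $N-K$ rows, and label $\mathcal O$ by $\mathbb Z_K$. For each $i\in[2K-N]$, the client draws a fresh uniform coefficient vector and sends it to all servers, with one change. For each row $s\in[N-K]$, it adds $1$ to the coefficient of row $s$ of file $\theta$ at the server labelled $i+s$. Each server returns the corresponding linear combination of its symbols.

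In each round, the $K$ unmodified answers determine the interfering codeword, so the other $N-K$ answers reveal desired symbols. Every row of the encoded $W_\theta$ is now known in $(N-K)+(2K-N)=K$ distinct positions. The vectors seen by any one server are uniform and independent of $\theta$ and of Phase 1, so they add no leakage.

**Rate.** In both cases $1/R=m+(1-a_0)+(1-m)/(1-r)$, where the last term is the cost of Phase 2. The value of $\delta$ for this scheme is therefore
$$\delta_J=r\big[ma_0-(c-m)(1-a_0)\big].$$
Since $t_w=O(M^{-c})$, we have $1-a_0=O(M^{-c})$. Hence $\delta_J=\min\{r,1-r\}-O(M^{-c})$.

**Leakage.** The probability that a server receives $\emptyset$ does not depend on $\theta$. If it receives a set $Y$ of size $w\ge1$, then by symmetry
$$\Pr(\theta\in Y\mid Y)=\frac{ma_{w-1}}{ma_{w-1}+a_w}=e^{-t_w}=\frac{we^{\alpha_w}}M .$$
By (2), $M\Pr(\theta=k\mid Y)$ equals $e^{\alpha_w}$ for $k\in Y$. It equals $e^{\beta_w}$ for $k\notin Y$ and $w\le J$. Hence
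$$\rho^{\mathsf{MIL}}=rma_0\alpha_1+r\sum_{w=1}^Ja_w(m\alpha_{w+1}+\beta_w)=\kappa_J\delta_J .$$
Convexity of $\rho^*$ and $\rho^*(0)=0$ give the upper bound in Theorem 2.

### B. Collusion setting

The client downloads $W_\theta$ from a random server. With probability $\varepsilon\le1/2$, it also downloads a uniformly chosen undesired file from another random server.

An observer sees only this decoy with probability $x=\varepsilon T(N-T)/(N(N-1))$. It sees the true request with probability $r$, and sees that request alone with probability at least $r/2$.

The quantity $\ln(M\Pr(\theta\mid\text{view}))$ is always at most $\ln M$, and it is $0$ for an empty view. When only the decoy is seen, it is at most $\ln(4x/r)$. Thus
$$\rho^{\mathsf{MIL}}\le r\ln M+x\ln(4x/r),\qquad \delta=r-(1-r)\varepsilon=r-\frac{N-1}{T}\,x .$$
Choosing $x=\frac r{4e}M^{-(N-1)/T}$ gives $\rho^{\mathsf{MIL}}\le\delta\ln M-x$. The concavity argument in Corollary 1(b) then gives the left inequality of Theorem 3.

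## V. Proof of Theorems 2–4: Converse

Throughout this section, fix a scheme of rate $R\ge(1-r)/(1-\delta)$.

### A. An inequality forced by correctness

Fix an observer and a value of its queries, and let $A$ be the resulting answers. Let $L_0=L/K$ in the MDS setting and $L_0=L$ in the collusion setting. For $B\subseteq[M]$, define
$$h(B)=\frac{I(A;W_B)}{L_0},\qquad y=h([M])=\frac{H(A)}{L_0},\qquad \partial_kh(B)=h(B\cup k)-h(B\setminus k).$$

The files are independent, so $\partial_kh(B)=I(A,W_{B\setminus k};W_k)/L_0$. The observer's share of $W_k$ has entropy $L_0$. It follows that
$$h(\emptyset)=0,\qquad 0\le\partial_kh(B)\le1,\qquad \partial_kh(B)\text{ is nondecreasing in }B.\tag{4}$$

For $z\ge0$, let $\varphi(z)=z(cz-1)_+/(1+z)$ in the MDS setting, and let $\varphi\equiv0$ in the collusion setting. In both settings $\varphi$ is nonnegative, nondecreasing and $c$-Lipschitz, with $\varphi(0)=0$. Put $\sigma=\varphi(1)$, and note that $(c-\sigma)/(1+\sigma)=m$. Define
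$$G_k(B)=\partial_kh(B)-c\,h(B\setminus k)-\varphi\big(y-h(B\cup k)\big).$$

Let $\mathbf E$ denote expectation over $\theta$, the queries and a uniformly random observer. Entropy is at most length, so
$$\mathbf E\,y\le r/R\le r/(1-r).\tag{5}$$

**Lemma 1.** *For every $B\subseteq[M]$, we have $\mathbf E\,G_\theta(B)\ge\delta$.*

*Proof.* Condition on $\theta=k$ and on all the queries. Since $G_k(B)=G_k(B\setminus k)$, assume $k\notin B$. As in [3]–[5], correctness gives
$$H(A_{[N]}\mid W_B)=L+H(A_{[N]}\mid W_{B\cup k}).\tag{6}$$
For each observer put $z=y-h(B\cup k)=H(A\mid W_{B\cup k})/L_0$. Let $\psi(z)=(1-r)z-r\varphi(z)$. We claim that
$$\text{the average of }\ \partial_kh(B)+\psi(z)\ \text{ over the observers is at least }r.\tag{7}$$

In the collusion setting, Han's inequality and (6) give $\operatorname{avg}(\partial_kh(B)+z)\ge r(1+\operatorname{avg}z)$. This is (7).

In the MDS setting, any $K$ answers are independent given $W_{B\cup k}$. So (6) shows that $\sum_n(\partial_kh_n(B)+z_n)$ is at least $K$ plus the sum of the $K$ largest $z_n$. That is,
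$$\sum_n\partial_kh_n(B)+S\ge K,$$
where $S$ is the sum of the $N-K$ smallest $z_n$. It now suffices to show $\sum_n\psi(z_n)\ge\min\{K,S\}$.

Let $\tau$ be the largest of those $N-K$ values. We may assume $\tau>0$. Here $\psi(z)=z\min\{1-r,1/(1+z)\}$, so $\psi$ is nondecreasing and $\psi(z)/z$ is nonincreasing. Therefore
$$\sum_n\psi(z_n)\ge(K\tau+S)\min\Big\{1-r,\frac1{1+\tau}\Big\}.$$
We have $(1-r)(K\tau+S)\ge S$ because $S\le(N-K)\tau$. We also have $(K\tau+S)/(1+\tau)\ge\min\{K,S\}$. This proves (7).

Finally, $\partial_kh(B)+\psi(z)=r\,(G_k(B)+cy)$. Taking expectations in (7) and using (5) gives $\mathbf E\,G_\theta(B)\ge1-cr/R\ge\delta$. ∎

### B. Scores, and the proof of Theorem 4

Let $B_p$ be a random subset of $[M]$ containing each index independently with probability $p$. For a finite nonnegative measure $\nu$ on $[0,1]$, with total mass $|\nu|$, define
$$s_k=\int\mathbb E\,G_k(B_p)\,\nu(dp),\qquad Z=\frac1M\sum_{k=1}^Me^{s_k}.$$
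These depend only on $h$, and hence only on the observer and its queries.

**Lemma 2.** $\rho^{\mathsf{MIL}}\ge|\nu|\,\delta-\mathbf E\ln Z$.

*Proof.* Let $(P_k)$ be the observer's posterior distribution of $\theta$. The Gibbs (Donsker-Varadhan) inequality gives
$$\sum_kP_k\ln(MP_k)\ge\sum_kP_ks_k-\ln Z.$$
Take $\mathbf E$ and apply Lemma 1. ∎

*Proof of Theorem 4.* Let $\nu$ be an atom of mass $\lambda$ at $p=0$. Then $e^{s_k}\le M^{h(\{k\})}\le1+Mh(\{k\})$. By (4), $\sum_kh(\{k\})\le y$, so $Z\le1+y$. Jensen's inequality and (5) give $\mathbf E\ln Z\le\ln\frac1{1-r}$. The upper bounds follow from Theorem 1 and (1). ∎

### C. The choice of the measure

First consider an answer that is a plain sum of the observer's shares of the files in a set $U$ of size $w\ge1$. Then $h(B)=\mathbb 1[U\subseteq B]$, and $G_k$ becomes
$$G^\circ_k(B)=\begin{cases}1,&k\in U,\ U\setminus k\subseteq B,\\ -c,&k\notin U,\ U\subseteq B,\\ -\sigma,&\text{otherwise.}\end{cases}$$
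The scores for $k\in U$ and for $k\notin U$ are, respectively,
$$\alpha^\circ_w=|\nu|-(1+\sigma)\int(1-p^{w-1})\,\nu(dp),\qquad \beta^\circ_w=-(c-m)|\nu|-m\alpha^\circ_{w+1}.\tag{8}$$
Write $Z^\circ_w=we^{\alpha^\circ_w}/M$.

Fix an even integer $V=2d+2>J$. For large $M$, Lemma 5 in the Appendix provides a measure $\nu$ with the following properties.

- **(M1)** $\nu$ consists of $d$ atoms and a part $\nu_*\pi$. The masses of the atoms are bounded, and their locations converge to points of $(0,1)$. The probability measure $\pi$ has density proportional to $e^{-\lambda^3p}$ on $[1-u,1]$, where $u\lambda$ converges to a positive constant. Moreover, $|\nu|\le\lambda$ and $\nu_*=\lambda-O(1)$.
- **(M2)** $|\nu|=\kappa_J+O(M^{-(J+1)c})$.
- **(M3)** For $1\le w\le V$, we have $Z^\circ_w=1-O(M^{-c})$ and $(1-w/M)e^{\beta^\circ_w}\le1-Z^\circ_w$.
- **(M4)** For some constant $\epsilon>0$, we have $Z^\circ_w\le1-\epsilon$ whenever $V<w\le\lambda^{1/3}$.

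Let $\xi=\lambda^3/(e^{\lambda^3u}-1)$ be the density of $\pi$ at $p=1$. Since $\lambda^3u=\Theta(\ln^2M)$, the number $\xi$ decays faster than every power of $1/M$.

### D. Bounding $Z$ for an arbitrary answer

**Lemma 3.** *For all large $M$, every function $h$ satisfying (4) has $\ln Z\le\lambda\sqrt\xi\,(1+y)$.*

*Proof.* The letter $C$ denotes positive constants that may change from line to line. These constants, and all asymptotic estimates below, are uniform in $h$.

Let $\mathbb E_\pi$ denote expectation over $B=B_p$ with $p\sim\pi$. Put
$$x_k=\mathbb E_\pi\partial_kh(B),\qquad \eta_k=\mathbb E_\pi h(B\setminus k),\qquad \Phi=\mathbb E_\pi h(B),\qquad c_1=c/2 .$$
We begin with three estimates.

The atoms of $\nu$ lie below $1-u$, so by (4) the mean of $\partial_kh$ at each atom is at most $x_k$. Also $\nu_*\ge\lambda/2$ and $\Phi\le\eta_k+x_k$. Hence
$$s_k\le\lambda(x_k-c_1\eta_k)\le\lambda\big((1+c_1)x_k-c_1\Phi\big).\tag{9}$$

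Next, $h(B)\ge\mathbb 1[k\in B]\,\partial_kh(B)$, and $p\ge1/2$ under $\pi$. This gives the first bound below. For the second, integrate the Margulis-Russo identity $\frac d{dp}\mathbb E\,h(B_p)=\sum_k\mathbb E\,\partial_kh(B_p)$ by parts against $\pi$:
$$x_k\le2\Phi,\qquad \sum_kx_k\le\lambda^3\Phi+\xi y .\tag{10}$$

Finally, let $i\ne k$. Given $p$, the indices belong to $B$ independently, so
$$\mathbb E_\pi h\big((B\cup k)\setminus i\big)\le2\eta_i,\qquad \mathbb E_\pi\big[h(B\cup k)\,\mathbb 1[i\notin B]\big]\le2u\eta_i .\tag{11}$$
By monotonicity, the first bound in (11) also holds at each atom of $\nu$.

**Step 1: large $y$ or small $\Phi$.** By (9), $\ln Z\le\lambda$. This settles the case $y>\xi^{-1/2}$, so assume $\xi y\le\sqrt\xi$ from now on.

Suppose $\Phi\le\Phi_0:=1/(4(1+c_1))$. Then $\lambda(1+c_1)x_k\le\lambda/2$ by (10). Using (9), (10) and $e^t\le1+te^t$, we get
$$Z\le e^{-c_1\lambda\Phi}\Big(1+M^{-1/2}(1+c_1)\lambda\big(\lambda^3\Phi+\sqrt\xi\big)\Big)\le e^{\sqrt\xi}.$$
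It remains to prove $Z\le1$ when $\Phi>\Phi_0$.

**Step 2: indices with low scores.** Now $\sum_kx_k\le2\lambda^3\Phi$, so only $O(\lambda^3)$ indices have $(1+c_1)x_k>c_1\Phi/2$. By (9), all other indices have $s_k\le-c_1\Phi_0\lambda/2$.

Define
$$U=\{k:s_k\ge\lambda-\lambda^{1/4}\},\qquad w=|U|,$$
and split $Z=Z_{\rm in}+Z_{\rm out}$ into the terms with $k\in U$ and $k\notin U$. Then
$$Z_{\rm out}\le M^{-c_1\Phi_0/2}+O(\lambda^3)e^{-\lambda^{1/4}}\le\lambda^{-5}.\tag{12}$$
This finishes the proof if $U=\emptyset$. Assume $w\ge1$.

**Step 3: $U$ is small.** By (9), every $k\in U$ satisfies
$$1-x_k+c_1\eta_k\le\lambda^{-3/4}.\tag{13}$$
Suppose $U$ contains a set $U'$ of size $w'=\lfloor\lambda^{1/3}\rfloor$, and take $k\in U'$. Then
$$\partial_kh(B)\le\mathbb 1[U'\setminus k\subseteq B]+\sum_{i\in U'\setminus k}h(B\cup k)\,\mathbb 1[i\notin B].$$
We have $\mathbb E_\pi(1-p)=u-O(\lambda^{-3})$ and $w'u=o(1)$. So (11) and (13) give
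$$1-x_k\ge(1-o(1))\,w'u=\Theta(\lambda^{-2/3}),$$
which contradicts (13). Hence $w\le\lambda^{1/3}$, and $\eta:=\sum_{k\in U}\eta_k=o(1)$.

**Step 4: scores inside $U$.** For $k\in U$, put
$$\chi_k=\mathbb E_\pi\big[(1-\partial_kh(B))\,\mathbb 1[U\setminus k\subseteq B]\big]\le1-x_k .$$
The event $U\setminus k\subseteq B$ has probability at least $1/2$, and $y\ge\partial_kh(B)$ for every $B$. Therefore $(1-y)_+\le2\chi_k$.

Since $\varphi$ is nondecreasing and $c$-Lipschitz, every $j$ and $B$ satisfy
$$G_j(B)\le-\sigma+(1+c)h(B\cup j)+c(1-y)_+-c\,h(B\setminus j).\tag{14}$$
Let $G^\circ$ be as in Section V-C for this set $U$. Use $\varphi\ge0$ when $U\setminus k\subseteq B$, and use (14) otherwise. For $k\in U$ this gives
$$\begin{aligned}G_k(B)-G^\circ_k(B)\le{}&-(1-\partial_kh(B))\,\mathbb 1[U\setminus k\subseteq B]-c\,h(B\setminus k)\\&+\sum_{i\in U\setminus k}\mathbb 1[i\notin B]\,\big((1+c)h(B\cup k)+2c\chi_k\big).\end{aligned}$$

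Integrate this against $\nu$. The first line contributes at most $-\nu_*(\chi_k+c\eta_k)$. By (11), the second contributes at most $C(\eta+w\chi_k)$, because $\nu_*u$ and the masses of the atoms are bounded. Since $w\le\lambda^{1/3}$,
$$s_k\le\alpha^\circ_w-\frac\lambda2(\chi_k+c\eta_k)+C\eta .\tag{15}$$
If $w>V$, then (M4), (12) and (15) give $Z\le1-\epsilon+o(1)<1$.

So assume $w\le V$, and put $\Delta=\sum_{k\in U}(\chi_k+\eta_k)=o(1)$. Some $k\in U$ has $\chi_k+c\eta_k\ge\Delta/C$. By (15),
$$Z_{\rm in}\le Z^\circ_w\,e^{C\Delta}\Big(1-\frac{1-e^{-\lambda\Delta/C}}w\Big).$$
We have $1-e^{-\lambda\Delta/C}\ge\frac12\min\{1,\lambda\Delta/C\}$. For large $M$ this is at least any prescribed constant multiple of $\Delta$. Since $Z^\circ_w\in[1/2,1]$, it follows that
$$Z_{\rm in}\le Z^\circ_w-\Delta .\tag{16}$$
If $\Delta\ge\lambda^{-5}$, then (12) and (16) give $Z\le1$.

**Step 5: scores outside $U$ when $\Delta<\lambda^{-5}$.** Let $F(p)=\mathbb E\,h(B_p\cup U)$. Its derivative is $\sum_{j\notin U}\mathbb E\,\partial_jh(B_p\cup U)$, which is nondecreasing by (4). So $F$ is convex.

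Fix $k\in U$. For every $B$,
$$|h(B\cup k)-1|\le1-\partial_kh(B)+h(B\setminus k).$$
For each $p\ge1-u$, condition on the event $U\setminus k\subseteq B_p$, which has probability at least $1/2$. Averaging over $p$ gives $\int|F-1|\,d\pi\le2\Delta$.

The intervals $1-u+[0,\lambda^{-3}]$ and $1-u+[2\lambda^{-3},3\lambda^{-3}]$ each have $\pi$-mass at least $e^{-2}-e^{-3}$. They therefore contain points $p'$ and $p''$, respectively, at which $|F-1|\le C\Delta$. By convexity,
$$h(U)=F(0)\ge F(p')-p'\,\frac{F(p'')-F(p')}{p''-p'}\ge1-C\lambda^3\Delta .$$

Now let $j\notin U$. If $U\subseteq B$, then
$$G_j(B)\le h(B\cup j)-(1+c)h(B\setminus j)\le1+h\big((B\cup j)\setminus k\big)-(1+c)h(U).$$
If $B$ misses some $i\in U$, use (14) instead, noting that $B\cup j=(B\cup j)\setminus i$. In both cases
$$G_j(B)-G^\circ_j(B)\le(1+c)\sum_{i\in U}h\big((B\cup j)\setminus i\big)+C\lambda^3\Delta .$$
By (11), $s_j\le\beta^\circ_w+C\lambda^4\Delta$. Since $\lambda^4\Delta=o(1)$, property (M3) yields
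$$Z_{\rm out}\le(1-Z^\circ_w)(1+C\lambda^4\Delta)\le1-Z^\circ_w+O(M^{-c}\lambda^4)\,\Delta\le1-Z^\circ_w+\Delta .$$
Together with (16), this gives $Z\le1$. ∎

### E. Completion of the proofs

*Proof of Theorems 2 and 3.* Lemmas 2 and 3, together with (5) and (M2), give in both settings
$$\rho^{\mathsf{MIL}}\ge|\nu|\,\delta-\frac{\lambda\sqrt\xi}{1-r}\ge\kappa_J\,\delta-O\big(M^{-(J+1)c}\big).$$
In the MDS setting, this is the lower bound of Theorem 2. In the collusion setting, take $J=0$ and use (1) to get the right inequality of Theorem 3. ∎

*Proof of Proposition 1.* Take $\nu=\lambda\pi$ with $u=1/\lambda$. This measure satisfies (M1), which is all that Steps 1 and 2 use. A W-PIR$^{\#}$ code has two kinds of queries [9, Section III-A].

A direct request is sent only for the desired file. Its posterior has divergence $\lambda\ge s_\theta$ from the uniform distribution, so the term $\ln Z$ can be dropped in the proof of Lemma 2.

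Any other query is answered by at most one symbol, while a file has $N-1$ symbols. Then $y\le1/2$, so $s_k\le\lambda/2$ for all $k$, and $U=\emptyset$. Steps 1 and 2 give $\ln Z\le\sqrt\xi$.

Hence $\rho^{\mathsf{MIL}}\ge\lambda\delta-\sqrt\xi$. ∎

## VI. Conclusion

For every storage rate and every collusion ratio, the Sun-Jafar-type trade-off under $\mathsf{MIL}$ is optimal among all schemes up to a term that vanishes as the number of files grows. For MDS-coded storage we found the exact order of this term. For fixed rates below $\min\{1,(N-K)/K\}$, we found the minimum leakage to every polynomial order.

The sharp results are asymptotic in $M$, and we have not made their error constants explicit. The exact capacity for a given $M$ remains open. So do the constant in Corollary 1(b) when $K/N>1/2$ and $R\ge(N-K)/K$, and the exact exponent under collusion. Maximal leakage, the other metric studied in [1], is not treated here.

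## Appendix: Useful Lemmas

For $b\in\{0,1\}$, let *system $(J,b)$* denote the equations (2) with the boundary value $\alpha_{J+1}=\ln\frac M{J+1}-b$. Thus $\kappa_J$ is defined by system $(J,0)$.

**Lemma 4.** *For large $M$, system $(J,b)$ has exactly one solution with $(t_1,\dots,t_J)\in[0,1]^J$, and $t_w=O(M^{-c})$ for $w\in[J]$. The estimate (3) holds. If $V>J$, the value of $\alpha_1$ in system $(V,1)$ is $\kappa_J+O(M^{-(J+1)c})$.*

*Proof.* With $t_{J+1}=b$, the equations read
$$t_w=-\ln\Big(1-\Big(1-\frac wM\Big)(w+1)^mM^{-c}\,e^{(c-m)t_1+mt_{w+1}}\Big),\qquad w\in[J].$$
For $t_1,t_{w+1}\in[0,1]$ and large $M$, the right side is positive, and both it and its partial derivatives are $O(M^{-c})$. The contraction principle gives existence, uniqueness and $t_w=O(M^{-c})$. Substituting these bounds into the equation for $w=1$ gives (3).

Let $e_w$ be the absolute difference between the values of $t_w$ in systems $(J,0)$ and $(V,1)$. Then $e_{J+1}=O(M^{-c})$, and $e_w\le O(M^{-c})(e_1+e_{w+1})$ for $w\in[J]$. Iterating gives $e_1\le O(M^{-c})e_1+O(M^{-(J+1)c})$, which proves the last claim. ∎

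**Lemma 5.** *Fix $V=2d+2>J$. For large $M$, there is a measure $\nu$ satisfying (M1)–(M4).*

*Proof.* The numbers
$$\mu_j=\ln\frac{j+2}{j+1}=\int_0^1p^j\,\frac{1-p}{\ln(1/p)}\,dp$$
are the moments of a positive weight on $(0,1)$. We use the Gauss-Radau rule for this weight with a fixed node at $1$ [14, Section 1.4]. It has distinct nodes $p_1,\dots,p_d\in(0,1)$ and positive weights $\omega_0,\dots,\omega_d$. For a polynomial $f$, the value $\omega_0f(1)+\sum_i\omega_if(p_i)$ exceeds the weighted integral of $f$ by a positive multiple of $f^{(2d+1)}$ at some point of $(0,1)$. Thus
$$\Gamma_j:=\omega_0+\sum_{i=1}^d\omega_ip_i^j$$
equals $\mu_j$ for $j\le2d$ and is strictly larger for $j>2d$.

Now let the $2d+1$ parameters $(\omega_i,p_i)$ vary in a small closed neighbourhood of these values. The map $\Gamma=(\Gamma_0,\dots,\Gamma_{2d})$ has a nonsingular Jacobian, because a polynomial of degree at most $2d$ with a zero at $1$ and $d$ other double zeros vanishes. So $\Gamma$ has a continuous local inverse on a closed ball around $\mu=(\mu_0,\dots,\mu_{2d})$.

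Let $(\alpha_w,\beta_w)$ solve system $(V,1)$. Given the parameters, define $\nu$ as follows. Place mass $\omega_i/((1+\sigma)(1-p_i))$ at $p_i$, set $u=\omega_0/((1+\sigma)\lambda)$, and choose $\nu_*$ so that $|\nu|=\alpha_1$. By (8),
$$\alpha^\circ_{j+1}-\alpha^\circ_{j+2}=(1+\sigma)\int p^j(1-p)\,\nu(dp)=\Gamma_j+o(1),\tag{17}$$
uniformly in the parameters and in $0\le j\le\lambda^{1/3}$. Here we used $\nu_*=\lambda-O(1)$ and $\mathbb E_\pi(1-p)=u-O(\lambda^{-3})$, and the fact that $p^j=1-o(1)$ on the support of $\pi$.

Let $\Gamma^{(M)}$ be the continuous map given by the left side of (17) for $0\le j\le2d$. Put $\mu^{(M)}=(\alpha_{j+1}-\alpha_{j+2})_{j=0}^{2d}$, which tends to $\mu$ by Lemma 4. The map
$$x\mapsto x-\Gamma^{(M)}\big(\Gamma^{-1}(x)\big)+\mu^{(M)}$$
sends the ball to within $o(1)$ of its centre. By Brouwer's theorem it has a fixed point, which lies within $o(1)$ of $\mu$. The corresponding parameters converge to the Gauss-Radau values and satisfy $\Gamma^{(M)}=\mu^{(M)}$. Since $\alpha^\circ_1=|\nu|=\alpha_1$, we get $\alpha^\circ_w=\alpha_w$ for all $w\le V$.

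Properties (M1) and (M2) now follow from the construction and Lemma 4.

For (M3), the differences in (17) decrease with $j$, and the first is $\ln2+o(1)<1$. Hence $\alpha^\circ_{V+1}\ge\alpha_{V+1}$ for large $M$, and so $\beta^\circ_w\le\beta_w$ for all $w\le V$. Now (M3) follows from (2) and $Z^\circ_w=e^{-t_w}$.

For (M4), write
$$-\ln Z^\circ_w=(\lambda-\alpha_1)+\sum_{j=0}^{w-2}\big(\alpha^\circ_{j+1}-\alpha^\circ_{j+2}-\mu_j\big).$$
The first term is nonnegative, and the summands with $j\le2d$ are $o(1)$. For each fixed $j>2d$, the summand tends to a positive limit. For $j$ between a sufficiently large constant and $\lambda^{1/3}$, it is at least $\omega_0-\mu_j-o(1)>0$. When $w>V$, the summand with $j=2d+1$ is present. So $-\ln Z^\circ_w$ is bounded below by a positive constant for $V<w\le\lambda^{1/3}$. ∎
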